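\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\D}{\mathcal{D}}

\title{Edge Dynamics with Swaps in Information Networks:\\
Fast Convergence for Unbounded Reach and Moderate Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the directed network formation model of Celis and Mousavifar with unbounded reach, each of $n$ identical agents pays $c$ per outgoing edge and earns $1$ for every agent she can reach. Celis and Mousavifar conjectured that the dynamics which add or delete one randomly selected edge at a time converge fast. We prove polynomial convergence once swaps are allowed: with probability $p$, an agent who is offered an edge may take it in exchange for one she owns, provided that she then reaches more than $c$ others.

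If $p=1$ and $c$ is at most a small constant times $n/\ln n$, the expected convergence time from every initial network is polynomial in $n$, with an exponent independent of $c$. If $c$ is fixed, it is polynomial already when $p$ is a sufficiently large constant times $1/n$, with an exponent that depends on $c$. The limit is a Nash equilibrium that is empty or strongly connected. In both cases, from a strongly connected initial network the dynamics reach a nearly efficient equilibrium in $O(n^4\log n)$ rounds with high probability. The conjecture as originally stated, which is the case $p=0$, remains open.
\end{abstract}

\section{Introduction}

A game of network formation explains an observed network only if its agents can find an equilibrium by simple adjustments in a reasonable time. Convergence proofs in this area usually exhibit one path to equilibrium and then wait for the random process to follow it. Such proofs give no useful bound on the time. In other games, random dynamics are known to take exponentially long even though short paths always exist~\cite{AGMRV}.

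Celis and Mousavifar~\cite{CM} raised this issue for a model of information networks. In its directed version, an agent buys edges at cost $c$ each and benefits from the agents within distance $k$ of her. For $k=\infty$ this is the one-way flow model of Bala and Goyal~\cite{BG}. In each round of their \emph{edge dynamics}, a random potential edge is selected, and its owner adds or deletes it if she profits. They showed that these dynamics converge for $k=\infty$, and conjectured that the convergence is fast.

We keep the game with $k=\infty$ and the random selection of edges, and permit one more move: with probability $p$, the selected edge may \emph{replace} another edge of its owner. Replacement is a standard local move~\cite{DKTT,ADHL,Len12}. We exclude only those swaps that leave the agent reaching at most $c$ others. Write $b=\lfloor c\rfloor+1$, and let $K$ be a suitable absolute constant. For large $n$ we prove the following.
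\begin{enumerate}
\item \emph{Frequent swaps.} If $p=1$ and $b\le n/(K\ln n)$, the dynamics converge from every initial network in $n^{O(1)}$ expected rounds (Theorem~\ref{thm:all}).
\item \emph{Rare swaps.} If $p\ge Kb^2/n$ and $b^2\le n/(K\ln n)$, they converge from every initial network in $n^{O(b)}$ expected rounds (Theorem~\ref{thm:all}). Thus, for fixed $c$, it suffices to alter the original dynamics in an $O(1/n)$ fraction of the rounds.
\item \emph{Typical initial networks.} Under either assumption, from any strongly connected network the dynamics converge with high probability in $O(bn^3\log n/p)$ rounds, to an equilibrium with at least a $1-2c/n$ fraction of the optimal welfare (Theorem~\ref{thm:strong} and Proposition~\ref{prop:final}).
\end{enumerate}
We do not resolve the case $p=0$.

The proofs study a large strongly connected \emph{core} and the \emph{periphery} of agents outside it. Moves by core agents decrease a simple potential. However, their deletions push agents into the periphery, and edges bought by peripheral agents increase the potential. Our main observation is that a core with many fragile edges must also contain many agents who can reattach any given peripheral agent at no cost. The more quickly the core can break, the more quickly it is repaired. This keeps the periphery too small to undo the progress of the core.

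The main text contains the central lemma and the proofs of the theorems. The supporting estimates are proved in the appendix.

\section{The Model \& Key Definitions}

\subsection{Preliminaries and Notation}

A \emph{network} is a directed graph $G$ on a set $V$ of $n$ agents, without loops or parallel edges. Agent $u$ owns her outgoing edges, $d(u)$ is their number, and $m$ is the total number of edges. Let $R_G(u)$ be the set of agents reachable from $u$, \emph{including} $u$. We omit $G$ when it is clear. A \emph{sink} is a strongly connected component with no outgoing edge. Every agent reaches some sink.

The \emph{private set} of an edge $uv$ is $R_G(u)\setminus R_{G-uv}(u)$. A simple path from $u$ uses only one of her edges, so her private sets are disjoint. We use two more elementary facts.
\begin{itemize}
\item A change to the edges of $u$ does not affect which agents reach $u$. Any sink that it creates or destroys contains $u$.
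\item A strongly connected graph on $j$ vertices has a strongly connected spanning subgraph with at most $2(j-1)$ edges, namely the union of a spanning in-tree and a spanning out-tree with a common root.
\end{itemize}

\subsection{The Model}

We work in the directed setting of~\cite{CM} with $k=\infty$, in which every agent values all others equally. For a cost $c>0$, the utility of $u$ is
\[ U_G(u)=|R_G(u)|-1-c\cdot d(u). \]
Let $b=\lfloor c\rfloor+1$ be the least integer greater than $c$.

\begin{defn}[Rich and Poor Agents]
An agent is \emph{rich} if she reaches more than $c$ other agents, that is, if $|R(u)|\ge b+1$. Otherwise she is \emph{poor}. A sink is \emph{large} if its members are rich, and \emph{small} otherwise.
\end{defn}

\subsection{Dynamics}

An edge $uv\notin G$ is \emph{addable} if $|R(v)\setminus R(u)|>c$. An edge $uv\in G$ is \emph{removable} if its private set has fewer than $c$ elements. These are exactly the additions and deletions that strictly benefit $u$.

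\begin{defn}[Edge Dynamics with Swaps]\label{def:dyn}
Let $0<p\le1$. In each round an ordered pair $(u,v)$ of distinct agents is selected uniformly at random. If $uv\in G$, it is deleted if and only if it is removable. If $uv\notin G$, one of the following happens.
\begin{itemize}
\item With probability $1-p$, the edge is added if and only if it is addable.
\item With probability $p$, the round is a \emph{swap round}. Agent $u$ considers $G+uv$ and all networks $G+uv-uw$, with $uw\in G$, in which she is rich. She adopts one of highest utility if it is strictly better for her than $G$.
\end{itemize}
Ties are broken by an arbitrary rule, which may depend on the history. A network is \emph{final} if no round can change it, and the dynamics \emph{converge} when they reach a final network.
\end{defn}

Setting $p=0$ gives the dynamics of~\cite{CM}. A swap that we exclude would leave the agent with utility at most $0$, which is no better than owning no edges.

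\begin{rem}\label{rem:basic}
(a) The dynamics only compare integers with $c$, so a noninteger $c$ can be replaced by $\lfloor c\rfloor+\frac12$. When bounding the convergence time we therefore assume that $2c$ is an integer. Then every move gains its mover at least $\frac12$, and $c+\frac12\le b$.

(b) If $u$ chooses the swap $G+uv-uw$, it is at least as good for her as $G+uv$. Hence the private set of $uw$ in $G+uv$ has at most $c$ elements. In particular, no move makes an agent outside a large sink lose access to that sink.
\end{rem}

We fix $K=10^4$, take $n$ sufficiently large, and consider two ranges of parameters:
\begin{align}
&p=1 &&\text{and}\quad b\le n/(K\ln n), \tag{F}\\
&p\ge Kb^2/n &&\text{and}\quad b^2\le n/(K\ln n). \tag{R}
\end{align}
In both, $b/p\le n$ and $b\le n/(K\ln n)$. If (F) holds and $c<8$, then (R) holds too, so in proofs for (F) we assume $c\ge8$.

For a function $f$ of the network, its \emph{drift} $\D f$ is $n(n-1)$ times its expected change in one round, given the history. Equivalently, $\D f$ is the sum over all ordered pairs of the expected change when that pair is selected. We repeatedly use a standard consequence of optional stopping: if $f\ge0$ and $\D f\le-\delta$ up to a stopping time, then that time has expectation at most $n^2f_0/\delta$, where $f_0$ is the initial value.

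\subsection{Stability and Efficiency}

\begin{defn}[Stability and Welfare]
A network is \emph{stable} if it is a Nash equilibrium, that is, if no agent can gain by replacing her set of edges with any other set. Its \emph{welfare} is $\sum_uU_G(u)$.
\end{defn}

Stability is stronger than the absence of addable and removable edges. For $c\ge1$, take a cycle on $b+1$ agents and give every other agent one edge into it. No edge is addable or removable, yet the network is not stable and its welfare is at most $2n$. We show in Section~\ref{sec:eff} that final networks are always stable.

\section{The Core and the Periphery}

\begin{defn}[Core]
If a network has a unique sink $C$, we call $C$ its \emph{core} and $V\setminus C$ its \emph{periphery}, and we write $q=n-|C|$. The network is \emph{cored} if, in addition, $C$ is large. For a peripheral agent $w$, let $r(w)=|R(w)\setminus C|\ge1$.
\end{defn}

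An edge $xz$ of a sink is \emph{fragile} if $d(x)\ge2$ and deleting $xz$ destroys the strong connectivity of the sink.

\begin{lem}\label{lem:moves}
In a cored network the following hold.
\begin{enumerate}
\item After a move by a peripheral agent, $C$ is still the unique sink.
\item After a move by $x\in C$, the unique sink is the new set $R(x)$. Hence $q+cm$ decreases by exactly the gain of $x$.
\item The periphery grows only when a fragile edge is deleted, and then by less than $c$.
\end{enumerate}
\end{lem}
\begin{proof}
A peripheral mover keeps her access to $C$ by Remark~\ref{rem:basic}(b), and therefore so does everyone else. Everyone reaches $x\in C$ both before and after her move, which gives the second claim. Additions and swaps increase $|R(x)|$. A deletion decreases it by less than $c$, and only if it destroys the strong connectivity of $C$. Finally, $x$ does not delete her only edge, since that would lose $|C|-1>c$ agents.
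\end{proof}

The next lemma is the source of fast convergence.

\begin{lem}[Exchange Lemma]\label{lem:exchange}
Let $S$ be a sink with $|S|\ge2$ and with $a$ fragile edges, and let $w\notin S$ reach $S$. Then at least $\max\{1,a/3\}$ agents $x\in S$ own an edge $xz$ such that $R_{G+xw-xz}(x)=R_G(w)$.
\end{lem}
\begin{proof}
Let $y$ be the first vertex of $S$ on a path from $w$ to $S$. Let $S'$ be an edge-minimal strongly connected spanning subgraph of the sink, and let $T$ be a spanning out-tree of $S'$ rooted at $y$. Let $B$ be the set of agents in $S$ who own an edge of $G$ that is not in $T$. If $x\in B$ exchanges such an edge for $xw$, she reaches $R(w)\setminus S$ through $w$, and all of $S$ through $y$ and $T$. So it suffices to bound $|B|$ from below.

Each $x$ owns at most one edge of $S'\setminus T$. Otherwise a simple path from $x$ to $y$ in $S'$ would avoid one of these edges. Then $x$ would reach its head through $y$ and $T$, contradicting the minimality of $S'$. Hence the number $j$ of edges in $S'\setminus T$ is at most $|B|$. Since $S'$ has $|S|-1+j$ edges and all its out-degrees are positive,
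\[ 0\le\sum_{x\in S}\bigl(d_{S'}(x)-1\bigr)=j-1 . \]
Thus $|B|\ge j\ge1$, and the agents with $d_{S'}(x)\ge2$ own at most $2(j-1)$ edges of $S'$.

Every fragile edge lies in $S'$. If its owner has $d_{S'}(x)=1$, she also owns an edge outside $S'$, so she belongs to $B$. Therefore $a\le2(j-1)+|B|\le3|B|$.
\end{proof}

In a cored network, let $a$ be the number of fragile edges of the core and put
\[ s=\max\{1,a/3\}. \]
At most $3s$ pairs can enlarge the periphery, each by less than $b$. On the other hand, for every peripheral $w$ there are at least $s$ core agents $x$ who gain at least $r(w)$ when $(x,w)$ is selected in a swap round. The factor $s$ appears on both sides. Whatever the structure of the core, the periphery therefore tends to shrink as soon as it exceeds
\[ q_0=12b/p . \]

\section{Convergence of Dynamics}

We first treat networks whose periphery is already small, and then show how to reach such a network from an arbitrary one.

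\subsection{Strongly Connected Initial Networks}

\begin{thm}\label{thm:strong}
Assume (F) or (R), and let the initial network be strongly connected or, more generally, cored with $q\le q_0$. With probability at least $1-2/n$, the dynamics converge to a strongly connected network within $O(bn^3\log n/p)$ rounds.
\end{thm}

A uniformly random network is strongly connected with probability $1-o(1)$, so the theorem covers almost every initial network. Its bound is $O(n^4\log n)$ in all cases.

\begin{proof}
Put $L=n/200$ under (F) and $L=n/(10b)$ under (R). Call a cored network \emph{safe} if $q\le L$. By Lemma~\ref{lem:moves}, one round takes a safe network to a cored network. Our choice of $K$ gives
\[ e^{(q_0+b-L)/b}\le n^{-10}. \]
Indeed, the exponent is $13-n/(200b)$ under (F), and it is at most $1+(12/K-1/10)\,n/b^2$ under (R).

From any safe network, the expected time until the network is final or unsafe is at most $20bn^3/p$ (Lemma~\ref{lem:time}). Apply Markov's inequality to $\lceil\log_2n\rceil$ consecutive blocks of $\lceil40bn^3/p\rceil$ rounds. With probability at least $1-1/n$, one of the two outcomes occurs within these blocks. Their total length is at most $n^5$.

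Whenever $q$ rises above $q_0$, it lands at or below $q_0+b$. While $q>q_0$, the process $e^{q/b}$ is a supermartingale (Lemma~\ref{lem:periphery}). Hence each excursion above $q_0$ exceeds $L$ with probability at most $n^{-10}$, and the probability of becoming unsafe within $n^5$ rounds is at most $n^{-5}$. Lastly, a final cored network has $q=0$ by Lemma~\ref{lem:exchange}.
\end{proof}

All agents in a cored network are rich. So Theorem~\ref{thm:strong} also holds if swaps are not restricted as in Definition~\ref{def:dyn}.

\subsection{Arbitrary Initial Networks}

\begin{thm}\label{thm:all}
From every initial network, the expected number of rounds until convergence is $n^{O(1)}$ under (F) and $n^{O(b)}$ under (R). The implied constants are absolute.
\end{thm}
\begin{proof}
We divide the process into attempts. An attempt follows the steps below. It succeeds as soon as the network is final, and it ends when a step fails.
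\begin{enumerate}
\item Wait until some agent is rich. Every addition or swap makes its mover rich, so until then there are only deletions, at most $n^2$ of them. A network that is not final changes with probability at least $p/n^2\ge n^{-3}$ per round. This step therefore takes $O(n^5)$ expected rounds.
\item Wait until the number of rich agents is $0$ or at least $n/4$. This takes at most $n^3$ expected rounds, and the latter outcome has probability at least $1/n$ (Lemma~\ref{lem:spread}).
\item Run for at most $O(n\log n)$ further rounds, until the network is cored. This happens with probability $n^{-O(1)}$ under (F) and $n^{-O(b)}$ under (R) (Lemma~\ref{lem:merge}).
\item Wait until $q\le q_0$ or the network ceases to be cored. This takes at most $n^3$ expected rounds, and the former outcome has probability at least $1/(2b)$ (Lemma~\ref{lem:periphery}).
\item Run for $n^5$ rounds. By Theorem~\ref{thm:strong}, the network becomes final with probability at least $1/2$.
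\end{enumerate}
Whatever the history before an attempt, its expected length is $O(n^5)$. Its probability of success is $n^{-O(1)}$ under (F) and $n^{-O(b)}$ under (R). The expected total time is at most the first bound divided by the second.
\end{proof}

The exponent that this proof gives under (F) is roughly $100$. Almost all of it comes from step 3, which we have not optimized.

\section{Stability and Efficiency}\label{sec:eff}

We now describe the possible limits. No upper bound on the cost is needed here.

\begin{prop}\label{prop:final}
Let $n\ge3$. Every final network is stable, and is either empty or strongly connected. In the latter case its welfare is at least $(1-2c/n)\,n(n-1)$, whereas no network has welfare above $n(n-1)$.
\end{prop}
\begin{proof}
Let $G$ be final and nonempty, and let $S$ be a sink reachable from the head of some edge.

Suppose first that $S=\{z\}$. Some edge $yz$ enters $S$ and is not removable, so $c\le1$. Since $z$ has no addable edge, $|R(w)\setminus\{z\}|\le c$ for every $w\ne z$. Thus $c=1$ and $R(w)\subseteq\{w,z\}$. A third agent $w$ can then profitably add $wy$ if she has no edge, or exchange $wz$ for $wy$ otherwise. This contradicts finality.

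Hence $|S|\ge2$. The edges of $S$ are not removable, so $|S|-1\ge c$. Every agent reaches $S$, since otherwise she would have an addable edge into it. If some agent lay outside $S$, Lemma~\ref{lem:exchange} would give a profitable swap that makes its mover rich. So $G$ is strongly connected.

To prove stability, fix an agent $x$. Every other agent is reachable from a current out-neighbor of $x$ without passing through $x$. Any strategy of $x$ is therefore weakly dominated by a subset of her current edges. Dropping $j$ of these loses $j$ disjoint private sets, each of size at least $c$, and saves only $jc$. So $G$ is stable. The empty network is final only if $c\ge1$, and it is then stable as well.

A strongly connected network without removable edges is edge-minimal, so $m\le2(n-1)$. Its welfare $n(n-1)-cm$ satisfies the stated bound.
\end{proof}

\section{Discussion \& Future Work}

For fixed $c$, a swap probability of order $1/n$ gives an agent a bounded expected number of swap offers between two reviews of an edge she owns. The change that our theorems require is small in this sense. It is nevertheless essential to the proof, and the conjecture of~\cite{CM} for $p=0$ remains open.

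The analysis does locate the difficulty. The proof of Lemma~\ref{lem:drift} for (R) makes no use of swaps. So for $p=0$, and $b$ as in (R), a cored network with $q\le n/(10b)$ leads in $O(bn^4)$ expected rounds either to a fixed point or to a larger periphery. What is missing is control of a large periphery. There, many peripheral agents may link to a valuable agent before the core does, and thereby become valuable themselves. We suspect that this can sustain activity for a very long time when $c$ is a large constant, but we have no proof.

Three more questions remain for $p>0$. Does polynomial convergence hold for costs linear in $n$? Can the exponent under (R) be made independent of $c$ for arbitrary initial networks? Is the restriction on swaps needed in Theorem~\ref{thm:all}?

\section{Other Related Work}

Bala and Goyal~\cite{BG} proved that best-response dynamics with inertia converge almost surely in the one-way flow model, to a cycle through all agents or to the empty network. The convergence proof of Celis and Mousavifar~\cite{CM} constructs a path along which large components merge into one. Our core is the analogue of that component. The difference is that we must control the moves that the random process makes away from such a path.

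Derks, Kuipers, Tennekes and Thuijsman~\cite{DKTT} studied the dynamics closest to ours. In their model an agent adds, removes or replaces one link per turn, and the payoffs may be more general. They show that best responses are NP-hard to compute and that their local process converges with probability one to a Nash network. We are not aware of a published polynomial bound on the convergence time of such local dynamics in this game.

For the undirected network creation games that began with~\cite{FLMPS}, swaps were studied by Alon et al.~\cite{ADHL}, and the combination of additions, deletions and swaps by Lenzner~\cite{Len12}. Kawald and Lenzner~\cite{KL} obtain fast convergence of swap dynamics from trees and exhibit cycling on general networks.

Our tools are standard. Exponential drift bounds go back at least to Hajek~\cite{Haj}. The nesting property in Lemma~\ref{lem:half} is a familiar property of dominators, and the linear bound on the number of strong bridges used in Lemma~\ref{lem:merge} appears in~\cite{ILS}. We include the short arguments.

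\appendix

\section{Convergence from Cored Networks}

Throughout the appendix we assume (F) or (R).

\begin{lem}\label{lem:periphery}
In a cored network with $q\ge q_0$, we have $\D e^{q/b}\le0$ and $\D q\le-1$. From any cored network, the expected time until $q\le q_0$ or the network ceases to be cored is at most $n^3$, and the former happens first with probability at least $1/(2b)$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:moves}, at most $3s$ pairs increase $q$, each by less than $b$. By Lemma~\ref{lem:exchange}, at least $sq$ pairs decrease $q$ by at least $1$ in a swap round. Since $e-1\le2$ and $1-e^{-1/b}\ge1/(2b)$,
\[ \D e^{q/b}\le s\,e^{q/b}\Bigl(6-\frac{pq}{2b}\Bigr)\le0,
\qquad \D q\le s(3b-pq)\le-1 . \]
The second inequality gives the time bound. A cored network has $q\le n-b-1$, and it ceases to be cored only when $q\ge n-b$. By optional stopping, this happens first with probability at most $e^{-1/b}\le1-1/(2b)$.
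\end{proof}

Let $H$ be the set of peripheral agents $v$ with $r(v)>c$. Everyone reaches $C$, so every addable edge has its head in $H$. Conversely, $xv$ is addable for all $x\in C$ and $v\in H$.

\begin{lem}\label{lem:half}
Let the network be cored, let $c\ge8$, and let $v\in H$. For at least half of the agents $x\in C$, selecting $(x,v)$ decreases $q$ by at least $c/4$.
\end{lem}
\begin{proof}
For an edge $e$ of the core, let $D(e)\subseteq C$ be the set of core agents that $v$ cannot reach in $G-e$. The owner $x$ of $e$ is not in $D(e)$. Hence, after exchanging $e$ for $xv$, she reaches exactly $R(v)\setminus D(e)$.

When $(x,v)$ is selected, $x$ moves. An addition decreases $q$ by $r(v)>c$. A swap of $e$ decreases $q$ by $r(v)-|D(e)|$, and is chosen only if $|D(e)|\le c$. It therefore suffices to show that at most $|C|/2$ edges satisfy $3c/4<|D(e)|\le c$.

We claim that if $e\ne e'$ and $D(e)$ meets $D(e')$, then one of the two sets strictly contains the other. Take $y$ in both sets and a simple path $\pi$ from $v$ to $y$. It uses both edges, say $e$ first. If $v$ could traverse $e'$ without using $e$, then continuing along $\pi$ would reach $y$ without $e$. So $D(e')\subseteq D(e)$. For the same reason the head of $e$ lies in $D(e)$. It does not lie in $D(e')$, because $\pi$ reaches it before using $e'$. This proves the claim.

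Consider the sets $D(e)$ with size in $(3c/4,c]$. The maximal ones are disjoint, so there are at most $4|C|/(3c)$ of them. Any two such sets inside the same maximal one intersect, so they have different sizes. Each maximal set thus accounts for at most $c/4+1$ edges. The total is at most $|C|\bigl(\frac13+\frac4{3c}\bigr)\le|C|/2$.
\end{proof}

Let $\Gamma$ be the sum, over all pairs $(x,v)$ with $x\in C$, of the expected gain of $x$ when $(x,v)$ is selected. Let $\rho$ be the number of removable edges owned by peripheral agents. Lemma~\ref{lem:exchange} and the definition of $H$ give, respectively,
\begin{align}
\Gamma&\ge ps\sum_{w\notin C}r(w)\ge psq, \label{eq:g1}\\
\Gamma&\ge|C|\sum_{v\in H}\bigl(r(v)-c\bigr)\ge|C|\,|H|/2. \label{eq:g2}
\end{align}
Our potential is
\[ Y=q+cm+\psi(q),\qquad
\psi(q)=\begin{cases}\frac1{24}\max\{0,\,q-3c/2\}&\text{under (F)},\\ 0&\text{under (R)}.\end{cases} \]
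Recall that a cored network is safe if $q\le n/200$ under (F), and if $q\le n/(10b)$ under (R).

\begin{lem}\label{lem:drift}
In a safe network, $\D Y\le-(\Gamma+\rho)/2$.
\end{lem}
\begin{proof}
Let $A$ be the number of pairs whose selection can make a peripheral agent add an edge without giving one up. Peripheral swaps change neither $q$ nor $m$, and $c\ge\frac12$. So Lemma~\ref{lem:moves} gives
\[ \D Y\le-\Gamma-\rho/2+cA+\D\psi . \]
It remains to show that $cA+\D\psi\le\Gamma/2$. Note that $A\le q|H|$.

Under (R) we have $\psi=0$, and \eqref{eq:g2} gives $cA\le(2cq/|C|)\,\Gamma\le\Gamma/2$.

Now assume (F), so that every offer of a new edge is a swap round. Only the deletion of a fragile edge can increase $\psi$. It does so by at most $c/24$, and only if $q>c/2$. In that case, by \eqref{eq:g1}, the total contribution of such deletions to $\D\psi$ is at most
\[ 3s\cdot\frac c{24}\le\frac{sq}4\le\frac\Gamma4 . \]
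We finish by distinguishing two cases.

\emph{Case 1: $q>2c$.} By Lemma~\ref{lem:half}, at least $|C||H|/2$ pairs decrease $q$ by at least $c/4$, and hence decrease $\psi$ by at least $c/96$. Since $q\le|C|/192$, their total decrease is at least
\[ \frac{c\,|C||H|}{192}\ge cq|H|\ge cA . \]
Thus $cA+\D\psi\le\Gamma/4$.

\emph{Case 2: $q\le2c$.} Suppose that a peripheral agent $u$ adds $uv$, and let $uw$ be one of her old edges. The set $R(v)\setminus R(u)$ consists of more than $c$ peripheral agents. She would still reach all of them after exchanging $uw$ for $uv$, so that swap was permitted. As she chose the addition, the private set of $uw$ in $G+uv$ has at least $c$ elements. This set is contained in $R(u)$, and $q\le2c$, so it must meet $C$. Consequently every path from $v$ to $C$ passes through $u$.

Fix $v\in H$ and a path from $v$ to $C$. All peripheral agents who can add an edge to $v$ lie on this path. If $u$ is the first of them, then they all belong to $R(u)\setminus C$. Their number is therefore at most
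\[ r(u)=r(v)-|R(v)\setminus R(u)|<r(v)-c . \]
Summing over $v$ and using \eqref{eq:g2}, we get $cA\le c\,\Gamma/|C|\le\Gamma/4$. Thus $cA+\D\psi\le\Gamma/2$.
\end{proof}

\begin{lem}\label{lem:time}
From a safe network, the expected number of rounds until the network is final or unsafe is at most $20bn^3/p$.
\end{lem}
\begin{proof}
Consider a safe network that is not final. If $q\ge1$, then $\Gamma\ge p$ by \eqref{eq:g1}. If $q=0$, no addition or swap is profitable, so some edge is removable and $\Gamma\ge\frac12$. In both cases Lemma~\ref{lem:drift} gives $\D Y\le-p/4$.

Dense networks have a stronger drift. All but at most $2|C|$ edges of the core have an empty private set, and each such edge contributes $c\ge\frac12$ to $\Gamma$. A peripheral agent $u$ has at most $r(u)$ edges with a nonempty private set, since each such set contains either all of $C$ or a peripheral agent of $R(u)\setminus\{u\}$. Her other edges are removable. With \eqref{eq:g1} we obtain
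\[ m-2n\le2\Gamma+\Gamma/p+\rho\le3(\Gamma+\rho)/p , \]
so $\D Y\le-p(m-2n)/6$. We also have $Y\le2n+cm$. If $Y>4bn$, it follows that $m>4n$ and $Y\le bm$, and hence $\D Y\le-pY/(12b)$.

Define the increasing concave function
\[ g(y)=\begin{cases}y&\text{if }y\le4bn,\\ 4bn+3b\ln\bigl(y/(4bn)\bigr)&\text{if }y>4bn.\end{cases} \]
Concavity gives $\D g(Y)\le g'(Y)\,\D Y\le-p/4$, where we take $g'(4bn)=1$. Since $0\le g(Y)\le5bn$, the lemma follows.
\end{proof}

\section{Reaching a Cored Network}

\begin{lem}\label{lem:rich}
An addition or a swap leaves its mover rich and makes no rich agent poor. For each rich agent, there are at most $b$ edges whose deletion makes her poor.
\end{lem}
\begin{proof}
After an addition the mover reaches more than $c$ new agents, and after a swap she is rich by definition. The agents who reach her are then rich as well, and the others are unaffected. A rich agent is the root of an out-tree with $b$ edges, and she stays rich if an edge outside this tree is deleted.
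\end{proof}

\begin{lem}\label{lem:spread}
Let $h$ be the number of rich agents, and suppose that $h\ge1$. The expected time until $h=0$ or $h\ge n/4$ is at most $n^3$, and the latter happens first with probability at least $1/n$.
\end{lem}
\begin{proof}
Suppose $1\le h<n/4$, and fix a rich agent $w$. No poor agent has an edge to $w$. We claim that all but at most $2b$ poor agents $u$ move when $(u,w)$ is selected in a swap round.

If $|R(w)|>2b$, then $uw$ is addable for every poor $u$. Otherwise, consider a poor $u\notin R(w)$. If she has no edge, then $uw$ is addable. If she has one, exchanging it for $uw$ lets her reach $R(w)\cup\{u\}$, which is a permitted and profitable swap. This proves the claim.

By Lemma~\ref{lem:rich},
\[ \D h\ge h\bigl(p\,(3n/4-2b)-b\bigr)\ge1 . \]
Since $0\le h\le n$, both statements follow by optional stopping.
\end{proof}

\begin{lem}\label{lem:merge}
If at least $n/4$ agents are rich, then the network becomes cored within $O(n\log n)$ rounds with probability $n^{-O(1)}$ under (F), and with probability $n^{-O(b)}$ under (R).
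\end{lem}
\begin{proof}
Call an edge \emph{splitting} if its deletion creates a sink that was not a sink before. A splitting edge is either the only edge leaving a strongly connected component, or is needed for the strong connectivity of one. There are at most $n$ edges of the first kind and at most $2n$ of the second.

In the \emph{restricted process}, the pair is selected uniformly among those that are not splitting edges. Each such pair has probability between $1/n^2$ and $2/n^2$. Let $W=\lceil16n\ln(4n)\rceil$. The probability of any trajectory of $W$ rounds in the true process is at least
\[ \Bigl(1-\frac3{n-1}\Bigr)^{W}=n^{-O(1)} \]
times its probability in the restricted process. We use the restricted process for two periods of $W$ rounds. During them no small sink is created, because a new sink contains the mover, who is rich by Lemma~\ref{lem:rich}.

\emph{First period: removing the small sinks.} Let $S$ be a small sink and $w$ a rich agent. There is an $x\in S$ who moves when $(x,w)$ is selected in a swap round. Indeed, $xw$ is addable if $w$ does not reach $S$ or if $|S|=1$. Otherwise Lemma~\ref{lem:exchange} provides a swap after which $x$ reaches $R(w)$. The move makes $x$ rich, so it reduces the number $\sigma$ of small sinks by one.

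For all but at most $2b$ small sinks, $xw$ is addable and no swap round is needed. This is because a small sink whose members cannot add an edge to $w$ must lie inside $R(w)$, and $|R(w)|\le2b$ in that case. So, as long as at least $n/8$ agents are rich, and either $p=1$ or $\sigma\ge4b$, each round decreases $\sigma$ with probability at least
\[ \frac n8\cdot\frac\sigma2\cdot\frac1{n^2}=\frac\sigma{16n}. \]
The probability that these conditions hold throughout the period and $\sigma$ is still positive at its end is therefore at most $n\,(1-1/(16n))^W\le1/4$.

By Lemma~\ref{lem:rich}, a given rich agent becomes poor during the period with probability at most $2bW/n^2\le1/8$. By Markov's inequality, with probability at least $3/4$ at least $n/8$ agents stay rich throughout. Hence, with probability at least $1/2$, the period ends with some rich agent and with $\sigma=0$ under (F), or $\sigma<4b$ under (R).

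Under (R), we remove the remaining small sinks in fewer than $4b$ consecutive rounds of the true process. Each required move has probability at least $p/n^2\ge n^{-3}$ and keeps all rich agents rich. This costs a further factor of at most $n^{12b}$.

\emph{Second period: merging the large sinks.} All sinks are now large. By Remark~\ref{rem:basic}(b), an agent outside every sink keeps her access to some sink, so her move creates no new one. Hence the number $\tau$ of sinks never increases in the restricted process, and all sinks remain large.

Every agent $w$ reaches some sink $S_w$. If $x$ belongs to any other sink, then $xw$ is addable, since $|S_w|>c$. When $(x,w)$ is selected, $x$ acquires this edge by an addition or a swap. She then reaches $S_w$, so $\tau$ decreases by one. There are at least $n(\tau-1)$ such pairs. Each round thus multiplies the expectation of $\tau-1$ by at most $1-1/n$. After $W$ rounds we have $\tau=1$ with probability at least $3/4$, and the network is then cored.
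\end{proof}

\end{document}
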